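# The Minimax Rate of Per-Coordinate Scale-Free Regret on Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Manjunath states a regret bound for MADGRAD that is a sum over coordinates, needs no bound on the gradients, and is claimed for every closed convex feasible set. We show that no algorithm has a nontrivial bound of this kind uniformly over feasible sets, and we determine what is possible on each set. Let $G_d$ be the unknown size of the gradients in coordinate $d$. For every closed convex set that contains the origin and a point outside the open unit cube, we find the best $C$ in the guarantee $\mathrm{Regret}_T(u)\le C\sum_d G_d(1+u_d^2)$, up to universal constants. The same formula holds in stochastic convex optimization, for guarantees against every comparator. The best $C$ has order $\sqrt T$ without constraints, but order $\min\{T,n^{1/4}T^{3/4}\}$ on the $n\times n$ positive semidefinite cone, $n\ge2$. On a subspace it is set by a condition number from linear programming, and in the plane every exponent in $[1/2,1)$ occurs.

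## 1 Introduction

Diagonal methods such as AdaGrad (Duchi et al. [2011]) and MADGRAD (Defazio and Jelassi [2021]) aim to charge each coordinate only for its own gradients. Their standard analyses need either a bounded domain or an offset in the denominator that dominates all future gradients. Manjunath proposes to remove both requirements for MADGRAD without momentum. Theorem 1 of that paper asserts a bound in which coordinate $d$ contributes a function of $u_d$ and $g_{1,d},\dots,g_{T,d}$ alone, on any closed convex set $K$.

Earlier work makes this plausible. The scale-free Follow the Regularized Leader (FTRL) algorithm of Orabona and Pál [2018] has regret $O((1+\|u\|_2^2)\sqrt T\max_t\|g_t\|_2)$ on every closed convex set containing the origin. On a product of intervals, one copy per coordinate gives

$$\mathrm{Regret}_T(u)\le C\sum_{d=1}^D G_d(1+u_d^2),\qquad G_d=\max_{t\le T}|g_{t,d}|, \tag{1}$$

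with $C=O(\sqrt T)$. Moreover, for bounds stated in a fixed norm, constraints cost only a constant factor (Cutkosky and Orabona [2018]).

We prove that for bounds of the form (1), constraints can cost a power of $T$. Suppose $K$ contains $0$ and a point with $\|v\|_\infty\ge1$. Then the best $C$ over all algorithms is, up to universal constants,

$$\inf_{r\ge\sqrt T}\{r+T\delta_K(r)\},$$

where $\delta_K(r)$ measures how well $K\cap[-r,r]^D$ approximates $K$ (Theorem 1). Theorem 2 evaluates this formula:

| Feasible set | Order of the best $C$ in (1) |
|---|---|
| $\mathbb R^D$, or the cone $x_3\ge(x_1^2+x_2^2)^{1/2}$ | $\sqrt T$ |
| Subspace with condition number $\kappa$ | $\min\{T,\sqrt{\kappa T}\}$ |
| $x_2\ge x_1^2$ | $T^{2/3}$ |
| Positive semidefinite $n\times n$ matrices, $n\ge2$ | $\min\{T,n^{1/4}T^{3/4}\}$ |
| $x_2\ge2^{\lvert x_1\rvert}-1$ | $T/\log T$ |

The cone in the first row is linearly isomorphic to the $2\times2$ semidefinite cone, so the rate depends on the position of the set relative to the axes. The effect is not specific to the penalty $1+u_d^2$. Theorem 3 treats general penalties, and Theorem 4 excludes a large class of square-root bounds on the semidefinite cone, including MADGRAD's cube-root form.

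The closest lower bounds concern one unknown gradient scale on an unconstrained domain (Cutkosky and Boahen [2016], Mhammedi and Koolen [2020], Carmon and Hinder [2024]). In that setting (1) holds with $C=O(\sqrt T)$. Cheng et al. study when diagonal methods are minimax optimal for a given constraint set and gradient geometry. To our knowledge, the dependence of (1) on the feasible set has not been determined before.

We borrow three techniques. Hiding a large loss in a rare event comes from Theorem 3 of Carmon and Hinder [2024]; see also Attia and Koren [2024] and Khaled and Jin [2024]. Artificial constraints and clipping at the running maximum come from Cutkosky [2019]. The surrogate loss in Theorem 3 is that of Cutkosky and Orabona [2018], used with varying norms as in Cutkosky [2020].

Section 2 gives the algorithms and definitions, Section 3 gives two counterexamples, and Section 4 proves the minimax bounds.

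## 2 Algorithm Details

### 2.1 Algorithm Comparison

Throughout, $K\subseteq\mathbb R^D$ is closed and convex, and coordinates are centered at the initial point, so $0\in K$. In round $t$ the algorithm plays $x_t\in K$ and then observes $g_t$. We write

$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle,\qquad V_{t,d}=\sum_{i\le t}g_{i,d}^2,\qquad K_r=K\cap[-r,r]^D.$$

Manjunath analyzes the following form of MADGRAD.

> **Algorithm 1: MADGRAD without momentum**
>
> Input: weights $\lambda_t>0$. Set $x_1=0$.
>
> For $t=1,\dots,T$: play $x_t$, observe $g_t$, and set
> $$x_{t+1}=\operatorname*{argmin}_{x\in K}\ \Big\langle\sum_{i\le t}\lambda_ig_i,x\Big\rangle+\frac12\sum_d\Big(\sum_{i\le t}\lambda_ig_{i,d}^2\Big)^{1/3}x_d^2 .$$

Our upper bound uses a diagonal form of the algorithm of Orabona and Pál, with a truncated domain and an enlarged learning rate.

> **Algorithm 2: Truncated FTRL**
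>
> Input: horizon $T$ and radius $r\ge\sqrt T$. Set $\eta=r/\sqrt T$ and $x_1=0$.
>
> For $t=1,\dots,T$: play $x_t$, observe $g_t$, and set
> $$x_{t+1}\in\operatorname*{argmin}_{x\in K_r}\ \Big\langle\sum_{i\le t}g_i,x\Big\rangle+\frac1{2\eta}\sum_d\sqrt{V_{t,d}}\,x_d^2 .$$

Ties in Algorithm 2 are broken by least Euclidean norm. It is then scale-free: multiplying all gradients by a positive constant leaves its iterates unchanged.

### 2.2 Per-Coordinate Guarantees

A *penalty* is a function $\omega:\mathbb R\to[1,\infty)$ with $\omega(0)=1$. Except in Theorem 3, we take $\omega(v)=1+v^2$. For $w\in[0,\infty)^D$ put

$$\Omega_w(u)=\sum_dw_d\,\omega(u_d),\qquad \|x\|_w=\sum_dw_d|x_d|.$$

The *online value* $\mathcal V_T(K)$ is the infimum of the $C$ for which some deterministic algorithm satisfies $\mathrm{Regret}_T(u)\le C\,\Omega_G(u)$ for all gradient sequences and all $u\in K$.

A *stochastic problem* is a finitely supported distribution over convex functions $f:\mathbb R^D\to\mathbb R$ that are $1$-Lipschitz in each coordinate. Its objective is $F=\mathbb Ef$. Here $G_d\le1$ denotes the least Lipschitz constant in coordinate $d$ that is valid for every function in the support. An algorithm, possibly randomized, sees $T$ independent sample functions in full and outputs $\hat x\in K$. The *stochastic value* $\mathcal S_T(K)$ is the infimum of the $C$ for which some algorithm satisfies

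$$\mathbb EF(\hat x)-F(u)\le\frac CT\,\Omega_G(u)\quad\text{for all problems and all }u\in K. \tag{2}$$

Feeding subgradients to an online algorithm and averaging its iterates gives $\mathbb EF(\hat x)-F(u)\le\mathbb E\,\mathrm{Regret}_T(u)/T$ (Cesa-Bianchi et al. [2004]). Hence $\mathcal S_T(K)\le\mathcal V_T(K)$. For the same reason, lower bounds on $\mathcal S_T$ also apply to randomized online algorithms.

Algorithms may know $K$ and $T$, but not $G$. If positive bounds $G_d$ were known, projected gradient descent with coordinate steps $1/(G_d\sqrt T)$, projecting in the matching norm, would achieve $C=\sqrt T/2$ on every $K$. All slower rates below are therefore a cost of adaptation.

We write $\mathbb S^n_+$ for the positive semidefinite cone, with the entries $x_{ij}$, $i\le j$, as coordinates. Thus $\mathbb S^2_+=\{(a,b,c):a,c\ge0,\ ac\ge b^2\}$. The symbol $\asymp$ hides universal constants only.

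## 3 Counterexamples

The proof in Manjunath splits the Fenchel conjugate of the regularizer into a sum over coordinates. This step is valid on a product of intervals. On other sets the conclusion can fail in two rounds.

**Proposition 1.** *Fix $\lambda_1,\lambda_2>0$. Run Algorithm 1 on $\mathbb S_+^2$ with $g_1=(1,-1,\tau)$ and $g_2=(0,0,1)$. Then $\mathrm{Regret}_2(0)\to\infty$ as $\tau\downarrow0$.*

*Proof.* Put $\beta=\lambda_1^{2/3}$. Up to a positive factor and an additive constant, the objective defining $x_2$ is

$$\beta a+\tfrac12a^2+\tfrac12(b-\beta)^2+\beta\tau c+\tfrac12\tau^{2/3}c^2 .$$

Each term is nonnegative on the cone. The sum tends to $0$ at the feasible point $(\tau^{1/6},\beta,\beta^2\tau^{-1/6})$. So the minimizer has $a\to0$ and $b\to\beta$, and $ac\ge b^2$ forces $c\to\infty$. The regret equals $c$. □

At $u=0$, the bound in Manjunath's Theorem 1 stays bounded as $\tau\downarrow0$. That theorem is therefore false as stated, whether or not the regret is weighted by $\lambda_t$.

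Changing the algorithm or the formula does not repair it. If a per-coordinate bound ignores $K$ and charges nothing for a coordinate with no gradients, then always playing $0$ already satisfies it.

**Proposition 2.** *Fix $T$ and weights $\lambda_t>0$. Let $B:\mathbb R\times\mathbb R^T\to\mathbb R$ satisfy $B(v;0)=0$ for all $v$. Suppose that on every line $K\subset\mathbb R^2$ through $0$, some deterministic algorithm guarantees*

$$\sum_t\lambda_t\langle g_t,x_t-u\rangle\le\sum_{d=1}^2B(u_d;g_{1,d},\dots,g_{T,d})$$

*for all gradients and all $u\in K$. Then $B(v;\ell)\ge-v\sum_t\lambda_t\ell_t$ for all $v$ and $\ell$.*

*Proof.* Take the line of slope $M>0$, and let $(s_t,Ms_t)$ be the iterates on the gradients $(\ell_t,0)$. Replace the gradient in round $t$ by $(0,\pm1)$, with the sign of $s_t$, and replace all later gradients by $0$. The guarantee at $u=0$ gives

$$\sum_{i<t}\lambda_i\ell_is_i+\lambda_tM|s_t|\le b.$$

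Here $b$ is a maximum over $2T$ sequences and does not depend on $M$. By induction on $t$, every $s_t\to0$ as $M\to\infty$. On the original sequence, the comparator $(v,Mv)$ gives $\sum_t\lambda_t\ell_t(s_t-v)\le B(v;\ell)$. Let $M\to\infty$. □

## 4 Theory

A useful bound must therefore depend on $K$. Any coordinate may suddenly receive a gradient far larger than all earlier ones, so an algorithm with constant $C$ has to stay in a cube of radius about $C$. From inside that cube it has to compete with all of $K$. This motivates the *truncation modulus*

$$\delta_K(r)=\sup_{u\in K}\ \sup_{w\ge0,\ w\ne0}\ \frac{\operatorname{dist}_w(u,K_r)}{\Omega_w(u)},\qquad \operatorname{dist}_w(u,K_r)=\min_{x\in K_r}\|x-u\|_w .$$

It is nonincreasing in $r$. For the quadratic penalty, taking $x=0$ shows that $\delta_K\le1/2$.

### 4.1 Proof of the Minimax Bound

We need two lemmas for each direction.

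**Lemma 1.** *Let $g_1,\dots,g_T$ be real numbers. Put $m_t=\max_{i\le t}|g_i|$ and $V_t=\sum_{i\le t}g_i^2$, with $m_0=V_0=0$. Let $\hat g_t$ be $g_t$ clipped to $[-m_{t-1},m_{t-1}]$. Then, with $0/0=0$,*

$$\sum_t|g_t-\hat g_t|=m_T,\qquad\sum_t\frac{\hat g_t^2}{\sqrt{V_{t-1}}}\le2\sqrt{V_T}.$$

*Proof.* See A.1.

**Lemma 2.** *Put $h_d=\sqrt{V_{T,d}}$. For every $x\in K_r$, Algorithm 2 satisfies*

$$\mathrm{Regret}_T(x)\le\sum_d\Big(\frac{h_dx_d^2}{2\eta}+\eta h_d+2rG_d\Big).$$

*Proof.* See A.2.

**Lemma 3.** *Let $f_0\ge0$ be convex and $1$-Lipschitz in each coordinate. Let $y$ be the output of a stochastic algorithm on the sample $(f_0,\dots,f_0)$. On the problem that draws $x\mapsto|x_d|$ with probability $p=1/(T+1)$ and $f_0$ otherwise,*

$$\mathbb EF(\hat x)-F(0)\ge\frac{\mathbb E|y_d|}{4T}-f_0(0).$$

*Proof.* We have $F(x)\ge p|x_d|\ge0$ and $F(0)\le f_0(0)$. All samples equal $f_0$ with probability at least $(1-p)^T$. Finally, $p(1-p)^T=(1-p)^{T+1}/T\ge1/(4T)$. □

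**Lemma 4.** *If $K$ contains a point with $\|v\|_\infty\ge1$, then $\mathcal S_T(K)\ge\sqrt T/18$.*

*Proof.* This is the standard two-point argument; see A.3.

We can now state the main result.

**Theorem 1.** *Let $K\subseteq\mathbb R^D$ be closed and convex, and suppose it contains $0$ and a point with $\|v\|_\infty\ge1$. For the penalty $1+v^2$, define*

$$\Phi_T(K)=\inf_{r\ge\sqrt T}\{r+T\delta_K(r)\}.$$

*Then for every $T\ge1$,*

$$\tfrac1{19}\Phi_T(K)\le\mathcal S_T(K)\le\mathcal V_T(K)\le3\Phi_T(K).$$

*The upper bound needs only $0\in K$. More precisely, for all $u\in K$, Algorithm 2 satisfies*

$$\mathrm{Regret}_T(u)\le\frac{r+2T\delta_K(r)}{\sqrt T}\sum_d(1+u_d^2)\sqrt{V_{T,d}}+2r\sum_dG_d. \tag{3}$$

*Proof.* We treat the two directions in turn.

1. *Upper bound.* Fix the gradients and $u\in K$. Choose $x\in K_r$ with $\|x-u\|_h\le\delta_K(r)\Omega_h(u)$. By Cauchy–Schwarz, $|\sum_tg_{t,d}|\le\sqrt Th_d$, so

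   $$\mathrm{Regret}_T(u)\le\mathrm{Regret}_T(x)+\sqrt T\|x-u\|_h.$$

   Also $x_d^2-u_d^2\le2x_d(x_d-u_d)\le2r|x_d-u_d|$. Lemma 2 with $\eta=r/\sqrt T$ therefore gives

   $$\mathrm{Regret}_T(u)\le\sum_d\Big(\frac{\sqrt T}{2r}u_d^2+\frac r{\sqrt T}\Big)h_d+2r\sum_dG_d+2\sqrt T\|x-u\|_h .$$

   Since $r\ge\sqrt T$, this implies (3). Substituting $h_d\le\sqrt TG_d$ yields $\mathcal V_T(K)\le3r+2T\delta_K(r)$.

2. *Lower bound.* Suppose an algorithm satisfies (2). We claim that

   $$T\delta_K(r)\le C\quad\text{for every }r>4C. \tag{4}$$

   Fix $u\in K$ and a nonzero $w\ge0$. For small $\varepsilon>0$ let $f_0(x)=\varepsilon\|x-u\|_w$, and let $y$ be the output on $(f_0,\dots,f_0)$. Each of the $D$ problems in Lemma 3 has $\Omega_G(0)\le1+\varepsilon\|w\|_1$. Applying (2) with comparator $0$ gives

   $$\mathbb E|y_d|\le4C(1+\varepsilon\|w\|_1)+4T\varepsilon\|u\|_w\qquad\text{for every }d.$$

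   Choose $\varepsilon$ so small that the right side is at most $r$. Since $K$ is closed and convex, $\mathbb Ey\in K_r$.

   Now apply (2), with comparator $u$, to the problem that always draws $f_0$. For this problem $G=\varepsilon w$. Jensen's inequality gives

   $$\varepsilon\operatorname{dist}_w(u,K_r)\le f_0(\mathbb Ey)\le\mathbb Ef_0(y)-f_0(u)\le\frac{C\varepsilon}T\,\Omega_w(u).$$

   This proves (4). It follows that $\Phi_T\le\max\{4\mathcal S_T,\sqrt T\}+\mathcal S_T$, which is at most $19\mathcal S_T$ by Lemma 4. □

### 4.2 Rates on Particular Sets

Let $W\ne\{0\}$ be a subspace of $\mathbb R^D$. Call a set $N$ of coordinates a *basis* if $x\mapsto x_N$ is a bijection from $W$ to $\mathbb R^N$. Define

$$\kappa(W)=\max_{N\text{ a basis}}\ \max_{x\in W\setminus\{0\}}\frac{\|x\|_\infty}{\|x_N\|_\infty}.$$

This is an $\ell_\infty$ version of the circuit imbalance measure of linear programming (Ekbatani et al. [2022]). A line of slope $M\ge1$ has $\kappa=M$. The hyperplane $\sum_dx_d=0$ has $\kappa=D-1$.

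Let $H:[0,\infty)\to[0,\infty)$ be continuous, concave, increasing and unbounded, with $H(0)=0$ and $H(1)=1$. Define the planar set $K^H=\{(a,b):b\ge0,\ |a|\le H(b)\}$.

**Lemma 5.** *For the penalty $1+v^2$:*

1. *If $n\ge2$ and $r\ge n-1$, then $\frac1{13}\big(\frac{n-1}r\big)^{1/3}\le\delta_{\mathbb S^n_+}(r)\le4\big(\frac nr\big)^{1/3}$.*
2. *If $r\ge\kappa=\kappa(W)$, then $\frac\kappa{5r}\le\delta_W(r)\le\frac\kappa r$.*
3. *If $r\ge1$, then $\frac1{5H(r)}\le\delta_{K^H}(r)\le\frac1{4H(r)}$.*
4. *If $K$ is a fixed polyhedron or the cone $x_3\ge(x_1^2+x_2^2)^{1/2}$, then $\delta_K(r)=O(1/r)$.*
5. *For every $K$, $\delta_K(r)\to0$ as $r\to\infty$.*

*Proof.* See A.4.

**Theorem 2.** *For the penalty $1+v^2$, the following statements hold for $\mathcal V_T$, and equally for $\mathcal S_T$.*

1. *$\mathcal V_T(\mathbb S^n_+)\asymp\min\{T,n^{1/4}T^{3/4}\}$ for $n\ge2$.*
2. *$\mathcal V_T(W)\asymp\min\{T,\sqrt{\kappa(W)T}\}$ for every nonzero subspace $W$.*
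3. *$\mathcal V_T(K^H)\asymp s$, where $s$ solves $sH(s)=T$.*
4. *$\mathcal V_T(K)=O(\sqrt T)$ for each fixed polyhedron containing $0$, and for the cone $x_3\ge(x_1^2+x_2^2)^{1/2}$.*
5. *$\mathcal V_T(K)=o(T)$ for each fixed closed convex $K$ containing $0$.*

*Proof.* Since $\delta_K$ is nonincreasing, every $s\ge\sqrt T$ satisfies

$$\min\{s,T\delta_K(s)\}\le\Phi_T(K)\le s+T\delta_K(s).$$

Also $\Phi_T\le3T/2$, because $\delta_K\le1/2$. We apply Theorem 1 and Lemma 5 with the following choices of $s$.

In item 1 put $m=n-1$. If $m\le T$, take $s=m^{1/4}T^{3/4}\ge m$, so that $T\delta(s)\asymp s$. If $m>T$, take $s=m$ to get $\Phi_T\ge T/13$.

In item 2 take $s=\sqrt{\kappa T}$ if $\kappa\le T$, and $s=\kappa$ otherwise.

In item 3 the stated $s$ is at least $1$. Concavity gives $H(s)\le s$, so $s\ge\sqrt T$.

In items 4 and 5 take $s=\sqrt T$. □

The choice $H(r)=r^\beta$, with $0<\beta\le1$, gives the rate $T^{1/(1+\beta)}$. The choice $H(r)=\log_2(1+r)$ gives $T/\log T$. In general $s/T\ge1/H(T)$, and $H$ may grow arbitrarily slowly. So item 5 cannot be improved, even in the plane.

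### 4.3 Other Forms of the Bound

Some scale-free algorithms have a different dependence on the comparator, such as $(1+|u|)\sqrt T+|u|^3$ up to logarithms (Cutkosky [2019]). The modulus also decides when bounds like these survive a constraint.

**Theorem 3.** *Let $\omega$ be any penalty, possibly depending on $T$, and use it to define $\mathcal S_T$, $\mathcal V_T$ and $\delta_K$. Let $K\ni0$ be closed and convex, and put $\Psi_T=\inf_{r>0}\{r+T\delta_K(r)\}$. Then*

$$\tfrac15\Psi_T\le\mathcal S_T(K)\le\mathcal V_T(K)\le2\mathcal V_T(\mathbb R)+2\Psi_T.$$

*If some coordinate takes all real values on $K$, then $\mathcal V_T(K)\asymp\mathcal V_T(\mathbb R)+\Psi_T$.*

*Proof.* The proof of (4) used only $\omega(0)=1$, so it gives the lower bound.

For the upper bound, fix $r$ and a one-dimensional algorithm with constant $C$. Run one copy per coordinate, and call their joint output $y_t$. Define $m_t$ and $\hat g_t$ coordinatewise as in Lemma 1. Play a point $x_t\in K_r$ that minimizes $\|x_t-y_t\|_{m_{t-1}}$. Then send the copies a subgradient at $y_t$ of the convex function

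$$q_t(y)=\langle\hat g_t,y\rangle+\operatorname{dist}_{m_{t-1}}(y,K_r).$$

This function is $2G_d$-Lipschitz in coordinate $d$, so $\sum_t(q_t(y_t)-q_t(u))\le2C\,\Omega_G(u)$. Since $|\hat g_{t,d}|\le m_{t-1,d}\le G_d$,

$$\langle\hat g_t,x_t\rangle\le q_t(y_t),\qquad q_t(u)\le\langle\hat g_t,u\rangle+\operatorname{dist}_G(u,K_r).$$

By Lemma 1, the clipping error satisfies

$$\sum_t\langle g_t-\hat g_t,x_t-u\rangle\le\sum_dG_d(r+|u_d|)\le2r\sum_dG_d+\operatorname{dist}_G(u,K_r).$$

Adding these estimates gives $\mathrm{Regret}_T(u)\le(2C+2r+(T+1)\delta_K(r))\,\Omega_G(u)$, which proves the upper bound.

Finally, suppose coordinate $d$ takes all real values on $K$. An algorithm on $K$ that receives only multiples of $e_d$ yields an algorithm on $\mathbb R$ with the same constant. Thus $\mathcal V_T(\mathbb R)\le\mathcal V_T(K)$. □

MADGRAD's own bound is not linear in $G$. Defazio and Jelassi [2021] add an offset involving a known gradient bound $\bar G$ to the denominator. With $\lambda_t=\gamma\sqrt t$ and $\nu_d=\sum_t\lambda_tg_{t,d}^2$, they bound the error on $\mathbb R^D$ relative to a minimizer $u$ by

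$$\frac3{\gamma T^{3/2}}\sum_d\mathbb E\Big[\lambda_T\nu_d^{2/3}+u_d^2\big(\lambda_{T+1}\bar G^2+\nu_d\big)^{1/3}\Big].$$

The term $\lambda_{T+1}\bar G^2$ is the one Manjunath sets out to remove. Without it, and with $\gamma=T^{-3/4}$, the expression is at most $3T^{-1/2}\sum_d(G_d^{4/3}+u_d^2G_d^{2/3})$. The next theorem shows that no algorithm achieves this against all comparators on $\mathbb S^2_+$, even with the knowledge that every $G_d\le1$.

**Theorem 4.** *Let $\phi:\mathbb R\times[0,1]\to[0,\infty)$ be bounded on $[-1,1]\times[0,1]$, with $\lim_{G\downarrow0}\phi(v,G)=\phi(v,0)=0$ for every $v$. Let $\chi:[0,\infty)\to[0,\infty)$ satisfy $\chi(s)/s\to0$ as $s\to\infty$. For all sufficiently large $T$, no algorithm on $\mathbb S_+^2$ satisfies*

$$\mathbb EF(\hat x)-F(u)\le\frac1{\sqrt T}\sum_{d=1}^3\phi(u_d,G_d)+\frac{\chi(\|u\|_\infty)}T$$

*for all stochastic problems and all $u\in\mathbb S_+^2$.*

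*Proof.* Suppose there is such an algorithm. Let $M$ bound $\phi$ on $[-1,1]\times[0,1]$, and set $C=3M+2$ and $\rho=8C$. Take $T$ so large that

$$\chi(0)\le2\sqrt T,\qquad\phi(\rho,T^{-1/2})+T^{-1/2}\chi(\rho^2\sqrt T)\le1.$$

Let $f_0(a,b,c)=|a|+T^{-1/2}|b-\rho|$, and let $y$ be the output on $(f_0,\dots,f_0)$.

The problem that always draws $f_0$ has $G=(1,T^{-1/2},0)$. Comparing with $u=(T^{-1/2},\rho,\rho^2\sqrt T)$ gives

$$\mathbb Ef_0(y)\le(M+2)/\sqrt T\le C/\sqrt T.$$

On the problem of Lemma 3 with $d=3$, the assumed bound at $u=0$ is at most $C/\sqrt T$. Hence $\mathbb E|y_3|\le4(C+\rho)\sqrt T=36C\sqrt T$.

The point $(a,b,c)=\mathbb Ey$ lies in $\mathbb S^2_+$ and has $a\le C/\sqrt T$, $b\ge7C$ and $c\le36C\sqrt T$. Then $ac\le36C^2<49C^2\le b^2$, a contradiction. □

## 5 Conclusion

A nontrivial per-coordinate regret bound that needs no knowledge of the gradient scales must depend on the feasible set. For the quadratic penalty, and for sets containing the origin and a point outside the open unit cube, the truncation modulus gives this dependence up to universal constants, and truncated FTRL attains it. The resulting rate is $T^{3/4}$ already for $2\times2$ semidefinite matrices. Our stochastic lower bounds concern guarantees against every comparator, which is what a regret bound provides. We have not determined the sharp rates for guarantees against minimizers only.

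## References

Amit Attia and Tomer Koren. How Free is Parameter-Free Stochastic Optimization? *ICML*, 2024.

Yair Carmon and Oliver Hinder. The Price of Adaptivity in Stochastic Convex Optimization. *COLT*, 2024. arXiv:2402.10898.

Nicolò Cesa-Bianchi, Alex Conconi, and Claudio Gentile. On the Generalization Ability of On-Line Learning Algorithms. *IEEE Transactions on Information Theory*, 2004.

Chen Cheng, Daniel Levy, and John C. Duchi. Geometry, Computation, and Optimality in Stochastic Optimization. arXiv:1909.10455.

Ashok Cutkosky. Artificial Constraints and Lipschitz Hints for Unconstrained Online Learning. 2019. arXiv:1902.09013.

Ashok Cutkosky. Better Full-Matrix Regret via Parameter-Free Online Learning. *NeurIPS*, 2020.

Ashok Cutkosky and Kwabena Boahen. Online Convex Optimization with Unconstrained Domains and Losses. *NIPS*, 2016. arXiv:1703.02622.

Ashok Cutkosky and Francesco Orabona. Black-Box Reductions for Parameter-free Online Learning in Banach Spaces. *COLT*, 2018.

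Aaron Defazio and Samy Jelassi. Adaptivity without Compromise: A Momentumized, Adaptive, Dual Averaged Gradient Method for Stochastic Optimization. 2021. arXiv:2101.11075.

John Duchi, Elad Hazan, and Yoram Singer. Adaptive Subgradient Methods for Online Learning and Stochastic Optimization. *JMLR*, 2011.

Farbod Ekbatani, Bento Natura, and László A. Végh. Circuit Imbalance Measures and Linear Programming. In *Surveys in Combinatorics*, 2022.

Ahmed Khaled and Chi Jin. Tuning-Free Stochastic Optimization. *ICML*, 2024.

Shashank Manjunath. A Scale-Free MADGRAD Regret Bound. Manuscript, Boston University.

Zakaria Mhammedi and Wouter M. Koolen. Lipschitz and Comparator-Norm Adaptivity in Online Learning. *COLT*, 2020. arXiv:2002.12242.

Francesco Orabona and Dávid Pál. Scale-Free Online Learning. *Theoretical Computer Science*, 2018. arXiv:1601.01974.

Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

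## A Appendix

### A.1 Proof of Lemma 1

We have $|g_t-\hat g_t|=m_t-m_{t-1}$, which gives the first claim. Next,

$$\hat g_t^2=\min\{g_t^2,m_{t-1}^2\}=g_t^2+m_{t-1}^2-m_t^2.$$

Therefore $\hat V_t:=\sum_{i\le t}\hat g_i^2=V_t-m_t^2\le V_{t-1}$. Whenever $\hat g_t\ne0$,

$$\frac{\hat g_t^2}{\sqrt{V_{t-1}}}\le\frac{\hat V_t-\hat V_{t-1}}{\sqrt{\hat V_t}}\le2\Big(\sqrt{\hat V_t}-\sqrt{\hat V_{t-1}}\Big).$$

Summing over $t$ proves the second claim. □

### A.2 Proof of Lemma 2

Put $\psi_t(x)=\frac1{2\eta}\sum_d\sqrt{V_{t-1,d}}\,x_d^2$ and $J_t(x)=\langle\sum_{i<t}g_i,x\rangle+\psi_t(x)$. Then $J_1=0$, and $x_t$ minimizes $J_t$ on $K_r$.

Let $z=x_{t+1}-x_t$. First-order optimality gives $J_t(x_{t+1})\ge J_t(x_t)+\psi_t(z)$. Since $\psi_{t+1}\ge\psi_t$,

$$\langle g_t,x_t\rangle\le J_{t+1}(x_{t+1})-J_t(x_t)-\langle g_t,z\rangle-\psi_t(z).$$

The last two terms split over coordinates, whatever the shape of $K$. Clip each coordinate of $g_t$ as in Lemma 1. Since $|z_d|\le2r$,

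$$-g_{t,d}z_d-\frac{\sqrt{V_{t-1,d}}}{2\eta}z_d^2\le2r|g_{t,d}-\hat g_{t,d}|+\frac{\eta\,\hat g_{t,d}^2}{2\sqrt{V_{t-1,d}}}.$$

This also holds when $V_{t-1,d}=0$, because then $\hat g_{t,d}=0$. Sum over $t$ and $d$, apply Lemma 1, and use $J_{T+1}(x_{T+1})\le J_{T+1}(x)$. □

### A.3 Proof of Lemma 4

Shrink $v$ toward $0$ so that $|v_d|=1$ for some $d$. Write $s=v_dx_d$ and $\theta=1/(6\sqrt T)$. Let $P_\pm$ draw the loss $|s-1|$ with probability $\frac12\pm\theta$, and the loss $|s|$ otherwise. Both problems have $G=e_d$.

The errors $F_+(x)-F_+(v)$ and $F_-(x)-F_-(0)$ are nonnegative, and their sum is $|s|+|s-1|-1+2\theta\ge2\theta$.

The Kullback–Leibler divergence per sample is $2\theta\log\frac{1+2\theta}{1-2\theta}\le12\theta^2$. By Pinsker's inequality, the two laws of $\hat x$ have total variation distance at most $\sqrt{6T\theta^2}<1/2$. So the two expected errors sum to at least $\theta$. Under (2) they sum to at most $3C/T$. Hence $C\ge\sqrt T/18$. □

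### A.4 Proof of Lemma 5

To prove $\delta_K(r)\le\varepsilon$, it suffices to find, for each $u\in K$, a point $x\in K_r$ with $|x_d-u_d|\le\varepsilon(1+u_d^2)$ for all $d$. We also use the inequality $(|v|-\rho)_+\le v^2/(4\rho)$.

**Item 1, upper bound.** Since $\delta\le1/2$, we may assume $r\ge8n$. Then $\rho=(r/n)^{1/3}$ satisfies $2\le\rho\le r/2$.

Given $u\succeq0$, let $J=\{j:u_{jj}>r/2\}$ and let $I$ be its complement. Obtain $X$ from the block $u_{IJ}$, and $Y$ from the block $u_{JJ}$, by replacing every entry of absolute value above $\rho$ with $0$. In particular $Y$ has zero diagonal. Set

$$x=\begin{pmatrix}u_{II}+\frac4rXX^\top&X\\X^\top&\frac r2\mathrm{Id}+Y\end{pmatrix}
=\begin{pmatrix}u_{II}&0\\0&\frac r4\mathrm{Id}+Y\end{pmatrix}+\frac4r\begin{pmatrix}X\\\frac r4\mathrm{Id}\end{pmatrix}\begin{pmatrix}X\\\frac r4\mathrm{Id}\end{pmatrix}^{\!\top}.$$

Since $\|Y\|_{\mathrm{op}}\le n\rho=r/\rho^2\le r/4$, we have $x\succeq0$.

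The entries of $u_{II}$ have absolute value at most $r/2$, because this block is positive semidefinite with diagonal at most $r/2$. The entries of $\frac4rXX^\top$ have absolute value at most $4n\rho^2/r=4/\rho\le r/2$. The remaining entries of $x$ have absolute value at most $r/2$. So $x\in(\mathbb S^n_+)_r$.

On the $II$ block, $|x_{ij}-u_{ij}|\le4/\rho$. Any other entry changes only if $|u_{ij}|>\rho$, and then by at most $|u_{ij}|\le u_{ij}^2/\rho$. Hence $\delta(r)\le4/\rho$.

**Item 1, lower bound.** Put $m=n-1$, $\rho=(r/m)^{1/3}\ge1$ and $\tau=\rho/r$, so that $m\tau=\rho^{-2}$. With $v=(1,-\tau,\dots,-\tau)$, define

$$\ell(x)=x_{11}-2\tau\sum_{j>1}x_{1j}+2\tau^2\sum_{1<j<k}x_{jk}=v^\top xv-\tau^2\sum_{j>1}x_{jj}.$$

On $(\mathbb S^n_+)_r$ we have $\ell(x)\ge-\tau^2mr=-1/\rho$.

Let $u$ be symmetric with $u_{11}=1/(2\rho)$, with $u_{1j}=\rho$ and $u_{jj}=2r$ for $j>1$, and with all other entries $0$. The Schur complement $u_{11}-m\rho^2/(2r)$ is zero, so $u\succeq0$. Also $\ell(u)=-3/(2\rho)$.

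Let $w$ consist of the absolute values of the coefficients of $\ell$. Then $\operatorname{dist}_w(u,(\mathbb S^n_+)_r)\ge1/(2\rho)$, while

$$\Omega_w(u)=1+\frac1{4\rho^2}+2m\tau(1+\rho^2)+m(m-1)\tau^2\le\frac54+4+1.$$

The ratio is at least $1/(13\rho)$.

**Item 2, upper bound.** Put $\rho=r/\kappa$. Given $u\in W$, let $I=\{d:|u_d|\le\rho\}$ and

$$Q=\{x\in W:\ x_I=u_I,\ \ u_dx_d\ge0\text{ for }d\notin I\}.$$

This polyhedron contains $u$ and contains no line. Such a polyhedron is the sum of the convex hull of its vertices and its recession cone (Schrijver [1986], Chapter 8). Write $u=x+z$ accordingly.

Let $y$ be a vertex, and put $Z=I\cup\{d:y_d=0\}$. If $v\in W$ vanishes on $Z$, then $y\pm\varepsilon v\in Q$ for small $\varepsilon$, so $v=0$. Thus $Z$ contains a basis $N$, and $\|y\|_\infty\le\kappa\|y_N\|_\infty\le\kappa\rho=r$. It follows that $x\in W_r$.

We have $x_I=u_I$. For $d\notin I$, both $u_dx_d\ge0$ and $u_dz_d\ge0$, so

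$$|x_d-u_d|=|z_d|\le|u_d|\le u_d^2/\rho.$$

Hence $\delta_W(r)\le1/\rho=\kappa/r$.

**Item 2, lower bound.** By the definition of $\kappa$, there are a basis $N$, a coordinate $j$ and coefficients $c$ with $\|c\|_1=\kappa$ such that $x_j=\sum_{d\in N}c_dx_d$ on $W$. Put $\rho=2r/\kappa\ge2$. Choose $u\in W$ with $u_d=\rho\operatorname{sign}(c_d)$ on $N$, so that $u_j=2r$.

Let $w_d=|c_d|$ on $N$ and $w_d=0$ elsewhere. Every $x\in W_r$ has $\|x-u\|_w\ge|x_j-u_j|\ge r$. On the other hand, $\Omega_w(u)=\kappa(1+\rho^2)\le5r^2/\kappa$. The ratio is at least $\kappa/(5r)$.

**Item 3.** For $r\ge1$ we have $1\le H(r)\le r$. Given $(a,b)\in K^H$, clip $a$ to $[-H(r),H(r)]$ and replace $b$ by $\min\{b,r\}$. The result lies in $(K^H)_r$, and the two errors are at most $a^2/(4H(r))$ and $b^2/(4r)$. This gives the upper bound.

For the lower bound take $w=(1,0)$ and a point of $K^H$ with $a=2H(r)$. The ratio is $H(r)/(1+4H(r)^2)\ge1/(5H(r))$.

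**Item 4.** Let $K=\{x:Ax\le b\}$ and $\rho\ge1$. Repeat the upper bound of item 2 with $K$ in place of $W$. Each vertex of $Q$ solves a nonsingular system whose rows are rows of $A$ or coordinate vectors. The right side of that system has entries of absolute value at most $\max\{\|b\|_\infty,\rho\}$. There are finitely many such matrices, so every vertex satisfies $\|y\|_\infty\le c_K\rho$ for a constant $c_K$. The rest of the argument is unchanged and gives $\delta_K(c_K\rho)\le1/\rho$.

For the cone, clip $u_1$ and $u_2$ to $[-r/2,r/2]$ and replace $u_3$ by $\min\{u_3,r\}$. The result is feasible, which gives $\delta(r)\le1/(2r)$.

**Item 5.** Fix $\varepsilon>0$, and let $\overline K$ be the closure of $K$ in the compact space $[-\infty,\infty]^D$. For each $z\in\overline K$, choose $x^z\in K$ within $\varepsilon/2$ of $z$ in every coordinate where $z$ is finite.

Let $U_z$ be the open neighborhood of $z$ defined by $|u_d-z_d|<\varepsilon/2$ in those coordinates, and by $|u_d|>\max\{|x_d^z|,2/\varepsilon\}$ in the others. For $u\in K\cap U_z$, the error $|x^z_d-u_d|$ is at most $\varepsilon$ in a coordinate of the first kind. In a coordinate of the second kind it is at most $2|u_d|\le\varepsilon u_d^2$.

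Finitely many sets $U_z$ cover $\overline K$. Once $K_r$ contains the corresponding points $x^z$, we have $\delta_K(r)\le\varepsilon$. □
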